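# A Sharp Retraining Threshold for Least Core Data Valuation with Learned Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Least core (LC) is a standard way to divide the value of a trained model among its data sources. Data utility learning lowers its cost by mixing a few retrained utilities with many predicted ones, but the prediction error then passes into the payments. We ask how many retrainings it takes to remove that error. Suppose there are $n$ data points, every prediction is within $\eta$ of the truth, and we may use any payment rule that is $\varepsilon$-optimal for the LC objective. Put $t=\eta/\varepsilon$. When $t\to0$ and $nt\ge\log^2(n/\varepsilon)$, the answer is $4^{(1+o(1))nt}$. Below this threshold, the minimax $\ell_1$ error has order $\min\{1,\sqrt{t\log(nt)}\}$, which is attainable with no retraining. Above it, the error is exponentially small in $nt$. For the exact LC, every tie-breaking rule has constant worst-case error, even with an exponentially accurate predictor and exponentially many retrainings.

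## 1 Introduction

Data valuation assigns to each data source a share of the performance of a learned model. If the shares are paid out, they should be reproducible: two parties who value the same dataset with different utility predictors should reach nearly the same payments.

Wang et al. (2021) proposed *data utility learning*, which estimates the Shapley value (SV) or Least core (LC) from a hybrid of retrained and predicted utilities. Their LC guarantee concerns violated constraints, and it contains an error term that they call irreducible. Their experiments measure a different quantity, the $\ell_1$ error of the payment vector. This leaves a basic question open: *given a learned utility, what does further retraining do for the payments?*

In this work, we show that in the worst case retraining gains only a constant factor until the budget reaches an exponential threshold. Beyond the threshold, it removes almost all of the error. We determine the order of the error before the threshold and the exact constant in the threshold's exponent. The lower bound covers every payment rule and every adaptive randomized estimator.

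## 2 Background and Related Work

Let $N=\{1,\dots,n\}$ be a dataset. A *utility function* is a map $v:2^N\to[0,1]$ with $v(\emptyset)=0$. An *allocation* is a vector $x\in\mathbb R^n$ with $x(N)=v(N)$, where $x(S)=\sum_{i\in S}x_i$. With $x$ ranging over allocations, define
$$
e_v(x)=\max_{S\subseteq N}\big[v(S)-x(S)\big],\qquad e^\star(v)=\min_x e_v(x),\qquad \mathrm{LC}_\varepsilon(v)=\{x: e_v(x)\le e^\star(v)+\varepsilon\}.
$$
The Least core is $\mathrm{LC}_0(v)$. The equal split shows that $e^\star(v)\le1$. The constraint for $S=\{i:x_i<0\}$ gives $\|x\|_1\le1+2e_v(x)$. Hence, for $\varepsilon\le1$,
$$
\|x\|_1\le3\ \text{ on }\mathrm{LC}_0(v),\qquad \|x\|_1\le5\ \text{ on }\mathrm{LC}_\varepsilon(v).\tag{1}
$$

Yan & Procaccia (2021) introduced the LC to data valuation. They showed that sampled constraints give an allocation that satisfies most coalitions, whereas approximating the nucleolus takes exponentially many queries. Wang et al. (2021) extended the positive result to hybrid samples.

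Harris et al. (2026) is the closest subsequent work. They bound the sensitivity of $e^\star$ and show that $\mathrm{LC}_0(\hat v)\subseteq\mathrm{LC}_{2\eta}(v)$ when $\|\hat v-v\|_\infty\le\eta$, for nonnegative allocations. So a good predictor yields *some* nearly optimal allocation without retraining. These bounds do not control which allocation is returned. Kera et al. (2026) show empirically that the choice matters, and they introduce the entropic least core, which we use below.

Kumabe & Yoshida (2024) construct Lipschitz approximate-core rules for matching and spanning tree games, with respect to $\ell_1$ changes in edge weights. Ahn et al. (2022) and Zhang et al. (2023) study the reproducibility of convex optimization with inexact gradients or initialization. We know of no earlier minimax bound for LC payments computed from a predictor and a retraining budget. Appendix A compares with the SV and credits the techniques we borrow.

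## 3 Reproducible Valuation via Data Utility Learning

**Rules and Hybrid Estimators.** An *$\varepsilon$-rule* is a map $\psi$ with $\psi(v)\in\mathrm{LC}_\varepsilon(v)$ for every $v$. A pair of utility functions $(v,\hat v)$ is *admissible* if $\|v-\hat v\|_\infty\le\eta$ and $\hat v(N)=v(N)$.

An estimator $\mathcal A$ with *training budget* $m$ reads all of $\hat v$ for free and evaluates $v$ on at most $m$ subsets. It may be adaptive, randomized and computationally unbounded. We study
$$
\mathcal R_m=\inf_{\psi,\ \mathcal A}\ \sup_{(v,\hat v)\text{ admissible}}\ \mathbb E\,\big\|\mathcal A^v(\hat v)-\psi(v)\big\|_1 .
$$
The rule and the estimator may both depend on $n,\varepsilon,\eta,m$. Throughout, $t=\eta/\varepsilon$ and $\log$ is the natural logarithm.

This risk measures reproducibility. Two runs of an estimator with risk $\rho$, using any two admissible predictors, are within $2\rho$ in expectation. Conversely, suppose a procedure always returns a point of $\mathrm{LC}_\varepsilon(v)$, and any two independent runs are within $\rho$ in expectation. Its mean output for $\hat v=v$ is an $\varepsilon$-rule, and Jensen's inequality gives $\mathcal R_m\le\rho$.

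**A Rule That Needs No Retraining.** Our first rule stabilizes small payments with an entropy-like penalty and large payments with random perturbations. Let $M=(2+nt)^4$, $\tau=M/n$, and
$$
r(u)=\int_0^{|u|}\log\frac{1+nz}{1+z/\tau}\,dz .
$$
For a standard Gaussian vector $g\in\mathbb R^n$, set
$$
\psi^{\rm st}(v)=\mathbb E_g\Big[\arg\max_{x\in \mathrm{LC}_\varepsilon(v)}\ \sum_{i=1}^n\big(x_i\arctan g_i-r(x_i)\big)\Big].\tag{2}
$$
This is an $\varepsilon$-rule because $\mathrm{LC}_\varepsilon(v)$ is convex. Its estimator returns $\psi^{\rm st}(\hat v)$.

**Removing the Error via Rejection Sampling.** Our second rule is the entropic least core with a small ridge term. Let $\varepsilon'=\varepsilon/(2+nt)$, $\beta=n\log2/(\varepsilon-\varepsilon')$ and $\mu=\varepsilon'/5$. Set
$$
\tilde e_v(x)=\frac1\beta\log\sum_{S\subseteq N}e^{\beta(v(S)-x(S))},\qquad \psi^{\rm ent}(v)=\arg\min_{x(N)=v(N)}\Big[\tilde e_v(x)+\frac\mu2\|x\|_2^2\Big].\tag{3}
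$$
Algorithm 1 estimates it. The predictor only proposes subsets, and each retraining decides whether to accept a proposal. Here $\Pi$ is the orthogonal projection onto vectors with zero sum.

> **Algorithm 1: LC Estimation by Proposal and Retraining**
>
> **input:** predictor $\hat v$, accuracy $\eta$, slack $\varepsilon$, training budget $m$.
>
> 1. Set $x^{(0)}=\frac{\hat v(N)}n\mathbf 1$, $k=0$ and $k^\star=\lfloor m\,4^{-nt}/8\rfloor$.
> 2. While $k<k^\star$ and budget remains:
>    - Draw $S$ with probability proportional to $e^{\beta(\hat v(S)-x^{(k)}(S))}$.
>    - Retrain on $S$, and accept it with probability $e^{\beta(v(S)-\hat v(S)-\eta)}$.
>    - If it is accepted, increase $k$ by one, put $S_k=S$, and set $x^{(k)}=x^{(0)}+\frac1{\mu k}\sum_{j\le k}\Pi\mathbf 1_{S_j}$.
> 3. **return** $x^{(k)}$ if $k=k^\star$, and $x^{(0)}$ otherwise.

## 4 Theoretical Analysis

Write
$$
\omega=\min\big\{1,\sqrt{t\log(1+nt)}\big\}.
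$$
The letter $C$ denotes absolute constants. Constants with a subscript $\delta$ are positive and depend only on $\delta$. All proofs are in the Appendix.

**Theorem 1.** *For every $\delta\in(0,1)$ there are $c_\delta,n_\delta$ with the following property. If $n\ge n_\delta$, $0<\varepsilon\le1/10$ and $\log^2(n/\varepsilon)/n\le t\le c_\delta$, then*
$$
\begin{aligned}
c_\delta\,\omega\le\mathcal R_m&\le C\,\omega&&\text{for }\ 0\le m\le4^{(1-\delta)nt},\\
\mathcal R_m&\le2^{-\delta nt/2}&&\text{for }\ m\ge4^{(1+\delta)nt}.
\end{aligned}
$$

In this range $\omega\ge n^{-1/2}$, while $2^{-\delta nt/2}$ decays faster than any power of $n$. So the error stays level up to the threshold and then collapses. Theorem 1 combines the next three results, each of which holds in a wider range.

**Theorem 2.** *For all $n$, $0<\varepsilon\le1$ and $\eta>0$, every admissible pair satisfies $\|\psi^{\rm st}(v)-\psi^{\rm st}(\hat v)\|_1\le C\omega$. In particular, $\mathcal R_0\le C\omega$.*

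Thus accuracy $\eta=o(\varepsilon/\log n)$ already determines all $n$ payments up to vanishing total error.

**Theorem 3.** *For all $n$, $0<\varepsilon\le1$, $\eta>0$ and $m\ge1$, the map $\psi^{\rm ent}$ is an $\varepsilon$-rule, and*
$$
\mathcal R_m\le\frac{32\,n(2+nt)}{\varepsilon}\sqrt{\frac{4^{nt}}m}.
$$

This bound has no irreducible term. The prediction error affects only the number of retrainings.

**Theorem 4.** *For every $\delta\in(0,1)$ there are $c_\delta,C_\delta$ with the following property. If $0<\varepsilon\le1/10$, $t\le c_\delta$ and $B:=nt/\log(1/\varepsilon)\ge C_\delta$, then for all $m\ge0$,*
$$
\mathcal R_m\ge c_\delta\min\big\{1,\sqrt{t\log B}\big\}-30\,m\,4^{-(1-\delta)nt}.
$$
*If also $\varepsilon\le c_\delta$, the bound holds even when $v$ and $\hat v$ are required to be monotone.*

The base $4$ arises as follows. A predictor of accuracy $\eta$ can conceal a bonus of size $2\eta$. An $\varepsilon$-rule must react once slightly more than $\varepsilon/(2\eta)$ such bonuses add up. We split the dataset into that many blocks, each of about $2nt$ points, and attach each bonus to a secret subset of its block. Finding one secret takes about $2^{2nt}$ retrainings. The main work is to force every rule to move its payments by order $\omega$ in response to a single secret.

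## 5 Evaluation

**Settings.** We evaluate the bounds in two settings: a fixed slack $\varepsilon\le1/10$, and the exact LC. The evaluation is analytic, and we report no experiments.

**Results.** For fixed slack, Theorem 1 gives the following values.

| Predictor accuracy $\eta$ | Error below the threshold | Threshold budget |
|---|---|---|
| $\varepsilon/\log n$ | $\Theta(1)$ | $4^{(1+o(1))n/\log n}$ |
| $\varepsilon/\sqrt n$ | $\Theta\big(n^{-1/4}\sqrt{\log n}\big)$ | $4^{(1+o(1))\sqrt n}$ |
| $\varepsilon\log^3n/n$ | $\Theta\big(\sqrt{\log^3n\,\log\log n/n}\big)$ | $4^{(1+o(1))\log^3n}$ |

We can also characterize when a polynomial budget suffices.

**Corollary 5.** *Fix $0<\varepsilon\le1/10$ and let $\eta$ depend on $n$.*

1. *Some polynomial budget gives $\mathcal R_m=o(1)$ if and only if $\eta=o(1/\log n)$. In that case $m=0$ suffices.*
2. *Some polynomial budget gives $\mathcal R_m=O(1/n)$ if and only if $\eta=O(\log n/n)$.*

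Without slack, even far better predictors fail.

**Corollary 6.** *There is $c>0$ such that the following holds for all large $n$. Let $\psi(v)\in\mathrm{LC}_0(v)$ be any tie-breaking rule. Every estimator with budget $m\le2^{cn}$ has expected $\ell_1$ error at least $c$ on some monotone admissible pair with $\eta\le2^{-cn}$.*

This includes the minimum-norm LC used by Yan & Procaccia (2021), Wang et al. (2021) and Harris et al. (2026). It does not contradict their experiments on particular datasets. It shows that a guarantee for these payments needs either slack or more structure than monotonicity.

## 6 Conclusion

This work identifies the cost of removing prediction error from LC payments. The error has order $\min\{1,\sqrt{t\log(nt)}\}$ until the budget reaches about $4^{nt}$, and is negligible afterwards. The results are worst-case statements about uniformly accurate predictors, and they count only retrainings. Computing (2), or sampling the proposals in Algorithm 1, may take exponential time. We have not determined the full dependence on $m$ when $nt=O(\log n)$.

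## A Comparison with the Shapley Value and Earlier Techniques

The SV $\phi$ has no exponential threshold, because it is linear. One can compute $\phi(\hat v)$ and estimate $\phi(v-\hat v)$ by sampling, as in regression adjustment (Witter et al., 2025). Each marginal contribution of $v-\hat v$ lies in $[-2\eta,2\eta]$. For $m\ge n$, permutation sampling therefore has expected $\ell_1$ error at most $2\eta n/\sqrt{\lfloor m/n\rfloor}$.

Our proofs draw on several known ideas.

- **Theorem 2.** Averaging a perturbed maximizer and integrating by parts underlies the Steiner point (see Bubeck et al., 2020) and Gaussian smoothing (Abernethy et al., 2014). Stability from entropy is also standard. We apply the two mechanisms to different coordinates, using a cutoff that depends on the maximizer. This yields $\log(1+nt)$ in place of $\log n$.
- **Theorem 3.** The update is dual averaging (Xiao, 2010). The tolerance of Gibbs distributions to uniform errors of order $\varepsilon/n$ appears in Belloni et al. (2015).
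- **Theorem 4.** The correlation argument follows the fingerprinting method (Bun et al., 2014; Lyu & Talwar, 2025). Testing an allocation on random coalitions with prescribed marginals comes from balancedness (Shapley, 1967).

## B Proof of Theorem 2

By (1), we may assume $t\le1$. The function $r$ is $C^2$, with $|r'|\le\log M$ and
$$
r''(u)=\frac{\tau-1/n}{(|u|+1/n)(|u|+\tau)}>0 .
$$
Since $1/n\le\tau/2$,
$$
r''(u)\ge\frac1{4(|u|+1/n)}\ge\frac1{6\tau}\qquad\text{for }|u|\le\tau.\tag{4}
$$

Put $G_h(x)=\langle h,x\rangle-\sum_ir(x_i)$. Let $\Phi_v(h)$ be its maximum over $\mathrm{LC}_\varepsilon(v)$, and let $x_v(h)$ be the unique maximizer. Then $\nabla\Phi_v=x_v$. Adding the optimality conditions for $x=x_v(h)$ and $\bar x=x_v(\bar h)$ gives
$$
\sum_i\big(r'(\bar x_i)-r'(x_i)\big)(\bar x_i-x_i)\le\langle\bar h-h,\bar x-x\rangle.\tag{5}
$$
As $r''$ is bounded away from zero on $[-5,5]$, the map $x_v$ is Lipschitz.

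From now on, $h_i=\arctan g_i$, $x=x_v(h)$ and $x'=x_{\hat v}(h)$. We must bound $\|\mathbb E(x-x')\|_1$.

**The optimal values are close.** Since $|e_v-e_{\hat v}|\le\eta$, we have $x\in\mathrm{LC}_{\varepsilon+2\eta}(\hat v)$. Move $x$ a fraction $2\eta/(\varepsilon+2\eta)\le2t$ of the way to a point of $\mathrm{LC}_0(\hat v)$. By convexity and (1), this gives $\tilde x\in\mathrm{LC}_\varepsilon(\hat v)$ with $\|\tilde x-x\|_1\le16t$.

The function $G_h$ is Lipschitz in $\ell_1$ with constant $\pi/2+\log M\le2\log M$. Using the same argument with $v$ and $\hat v$ exchanged, we get
$$
|\Phi_v(h)-\Phi_{\hat v}(h)|\le\Delta:=32t\log M,\qquad G_h(x')-G_h(\tilde x)\le2\Delta.\tag{6}
$$

**Small coordinates.** Let $T$ clip each coordinate to $[-\tau,\tau]$. The Bregman divergence $D(u,u')=r(u)-r(u')-r'(u')(u-u')$ is the integral of $|u-z|\,r''(z)$ over $z$ between $u$ and $u'$. Restricting the integral to $z$ between $Tu$ and $Tu'$, and using (4), gives
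$$
D(u,u')\ge\frac{(Tu-Tu')^2}{8(|u|+|u'|+1/n)} .
$$
Optimality of $x'$ and (6) imply $\sum_iD(\tilde x_i,x_i')\le2\Delta$. By Cauchy–Schwarz and (1), $\|T\tilde x-Tx'\|_1^2\le8\cdot11\cdot2\Delta$.

Define the cutoffs
$$
\chi_i=\min\Big\{1,\frac{|x_i|+|x_i'|}\tau\Big\},\qquad I=\{i:\chi_i<1\}.
$$
For $i\in I$, neither $x_i$ nor $x_i'$ is clipped. Hence
$$
\sum_i(1-\chi_i)|x_i-x_i'|\le\|Tx-Tx'\|_1\le16t+14\sqrt\Delta.\tag{7}
$$

**Derivatives of the cutoffs.** The maps $x,x',\chi$ are Lipschitz in $h$, so they are differentiable almost everywhere. At such a point, write
$$
H_{ij}=\partial x_i/\partial h_j,\qquad H'_{ij}=\partial x'_i/\partial h_j,\qquad X_{ij}=\partial\chi_i/\partial h_j .
$$
Letting $\bar h\to h$ along coordinate $j$ in (5) gives $\sum_ir''(x_i)H_{ij}^2\le H_{jj}$. The term $i=j$ alone then shows $H_{jj}\le1/r''(x_j)$. By (4),
$$
\sum_{i,j\in I}H_{ij}^2\le6\tau\sum_{j\in I}4(|x_j|+1/n)\le144\tau .
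$$
The same bound holds for $H'$. Also $|X_{ij}|\le(|H_{ij}|+|H'_{ij}|)/\tau$, and $\chi_i$ is at its maximum when $i\notin I$. Therefore
$$
\sum_{i,j\in I}X_{ij}^2\le\frac{576}\tau,\qquad X_{ij}=0\ \text{ for }i\notin I.\tag{8}
$$

**Large coordinates.** We use the Gaussian divergence identities (Nualart, 2006, Section 1.3). Let $F:\mathbb R^n\to\mathbb R$ and $u:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, with first derivatives of polynomial growth. Write $\partial_i=\partial/\partial g_i$ and $\partial^*u=\sum_i(g_iu_i-\partial_iu_i)$. Then
$$
\mathbb E\langle\nabla F,u\rangle=\mathbb E[F\,\partial^*u],\qquad \mathbb E(\partial^*u)^2=\mathbb E\|u\|_2^2+\mathbb E\sum_{i,j}\partial_ju_i\,\partial_iu_j.\tag{9}
$$

Fix $\zeta\in\{\pm1\}^n$. Take $F(g)=\Phi_v(h)-\Phi_{\hat v}(h)$ and $u_i=\zeta_i\chi_i(1+g_i^2)$. Then
$$
\langle\nabla F,u\rangle=\sum_i\zeta_i\chi_i(x_i-x_i'),\qquad \partial_ju_i=\zeta_i\Big(\frac{1+g_i^2}{1+g_j^2}X_{ij}+2g_i\chi_i\mathbf 1[i=j]\Big).
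$$
For $i\ne j$, the product $\partial_ju_i\,\partial_iu_j$ equals $\zeta_i\zeta_jX_{ij}X_{ji}$, which vanishes unless $i,j\in I$. For $i=j$, it is at most $2X_{ii}^2+8g_i^2\chi_i^2$. So (8) and (9) give
$$
\mathbb E(\partial^*u)^2\le\frac{1152}\tau+\mathbb E\sum_i\chi_i^2\big[(1+g_i^2)^2+8g_i^2\big]\le\frac{1152}\tau+C\sqrt{\frac n\tau}\le\frac{Cn}{(2+nt)^2}.
$$
The second inequality uses Cauchy–Schwarz and $\sum_i\chi_i^4\le\sum_i\chi_i\le10/\tau$. Since $|F|\le\Delta$,
$$
\mathbb E\sum_i\zeta_i\chi_i(x_i-x_i')\le\frac{C\Delta\sqrt n}{2+nt}\le C\sqrt t\cdot\frac{\sqrt{nt}\,\log(2+nt)}{2+nt}\le C\sqrt t.\tag{10}
$$

Choose $\zeta$ to be the sign vector of $\mathbb E(x-x')$. Adding (7) and (10) yields $\|\mathbb E(x-x')\|_1\le C\sqrt{t\log(2+nt)}$. Together with (1), this proves the theorem for $nt\ge1$.

For $nt<1$, use $u_i=\zeta_i(1+g_i^2)$ instead. Then $\mathbb E(\partial^*u)^2\le Cn$, so
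$$
\|\mathbb E(x-x')\|_1\le C\Delta\sqrt n\le Ct\sqrt n\le C\sqrt{t\log(1+nt)}.\qquad\blacksquare
$$

## C Proof of Theorem 3

Write $\psi=\psi^{\rm ent}(v)$. The sum in (3) has $2^n$ terms, so $e_v\le\tilde e_v\le e_v+\varepsilon-\varepsilon'$. Comparing $\psi$ with a point of $\mathrm{LC}_0(v)$ and using (1) gives
$$
e_v(\psi)\le e^\star(v)+\varepsilon-\varepsilon'+\tfrac92\mu\le e^\star(v)+\varepsilon .
$$
Thus $\psi^{\rm ent}$ is an $\varepsilon$-rule.

**Convergence.** First let Algorithm 1 run without a budget limit. Multiplying the proposal and acceptance probabilities cancels $\hat v$. Given the past, the law of $S_k$ is therefore proportional to $e^{\beta(v(S)-x^{(k-1)}(S))}$. So $\mathbf 1_{S_k}$ has conditional mean $-\nabla\tilde e_v(x^{(k-1)})$.

The optimality condition in (3) is $\mu(\psi-x^{(0)})=-\Pi\nabla\tilde e_v(\psi)$. Hence
$$
Z_k:=\mu k\,(x^{(k)}-\psi)=\sum_{j\le k}\Pi\big(\mathbf 1_{S_j}+\nabla\tilde e_v(\psi)\big).
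$$
Each increment has squared Euclidean norm at most $n$, because $-\nabla\tilde e_v(\psi)\in[0,1]^n$. By convexity of $\tilde e_v$,
$$
\mathbb E\big[\langle Z_{k-1},Z_k-Z_{k-1}\rangle\mid\text{past}\big]=\mu(k-1)\big\langle x^{(k-1)}-\psi,\ \nabla\tilde e_v(\psi)-\nabla\tilde e_v(x^{(k-1)})\big\rangle\le0 .
$$
It follows that $\mathbb E\|Z_k\|_2^2\le kn$, and so $\mathbb E\|x^{(k)}-\psi\|_1\le n/(\mu\sqrt k)$.

**Budget.** We have $\beta\eta=\frac{nt(2+nt)}{1+nt}\log2\le(nt+1)\log2$. Each proposal is thus accepted with conditional probability at least $e^{-2\beta\eta}\ge p:=4^{-nt-1}$.

If $mp<4$, the claimed bound exceeds $6$, and returning $x^{(0)}$ achieves it. Otherwise $k^\star=\lfloor mp/2\rfloor\ge mp/4$. The number of acceptances in $m$ trials stochastically dominates $\mathrm{Bin}(m,p)$. By Chebyshev's inequality, it is below $k^\star$ with probability at most $4/(mp)$. In that event the error is at most $6$. Therefore
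$$
\mathcal R_m\le\frac{2n}{\mu\sqrt{mp}}+\frac{24}{mp}\le\Big(\frac{20n(2+nt)}\varepsilon+24\Big)\sqrt{\frac{4^{nt}}m}.
$$
The theorem follows because $n(2+nt)/\varepsilon\ge2$. $\blacksquare$

## D Proof of Theorem 4

We need two lemmas. The first will let utility changes of size $\varepsilon$ control payments of constant size.

**Lemma 7.** *Let $W$ consist of eight points of weight $2^l$ for each $l=0,\dots,L-1$, with total weight $Q=8(2^L-1)$. Let $b\in[\frac14,\frac34]$ with $bQ$ an integer. There is a random subset of $W$ that always has weight $bQ$ and contains each point with probability $b$.*

*Proof.* Put $A_l=8b(2^{L-l}-1)$. Then $A_0=bQ$, $A_L=0$ and $A_l-2A_{l+1}=8b$. For $U$ uniform on $[0,1)$, set
$$
q_l=\lfloor A_l+U\rfloor-2\lfloor A_{l+1}+U\rfloor .
$$
We have $\mathbb Eq_l=8b$ and $|q_l-8b|<3$, so $q_l\in\{0,\dots,8\}$. The sum $\sum_l2^lq_l$ telescopes to $bQ$. For each $l$, choose $q_l$ of the eight points of weight $2^l$ uniformly at random. $\square$

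The second lemma supplies the factor $\sqrt{t\log B}$. For words $y,y'\in[a]^d$, let $\mathrm{agr}(y,y')$ count the coordinates where they agree.

**Lemma 8.** *For each integer $a\ge8$ there is $C_a>1$ with the following property. Let $d\ge C_a$ and $J\ge C_ad$, and put*
$$
\lambda=\min\Big\{1,\sqrt{\frac{\log(J/d)}{4ad}}\Big\}.
$$
*There are functions $f_1,\dots,f_J:[a]^d\to[0,1]$ such that:*

- *(a) changing one coordinate changes each $f_j$ by at most $2a/(\lambda d)$;*
- *(b) each $f_j$ has mean at most $1/a$ under the uniform distribution;*
- *(c) for every $y$ there is a probability vector $p$ with $\sum_jp_jf_j(y')\ge\mathrm{agr}(y,y')/d-2/a$ for all $y'$.*

*Proof.* Let $\theta=\lambda d/(2a)$. For large $C_a$, we have $d/\theta^2\le1/a^2$. Let $f(z,y)$ be $(\mathrm{agr}(z,y)-d/a)/\theta$, clipped to $[0,1]$. Draw $z_1,\dots,z_J$ independently and uniformly from $[a]^d$, and put $f_j=f(z_j,\cdot)$.

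Property (a) is immediate. For uniform $y$, the variable $\mathrm{agr}(z_j,y)$ has mean $d/a$ and variance at most $d/4$. This gives (b).

For (c), let $\nu_y$ be the product distribution whose $i$th coordinate copies $y_i$ with probability $\lambda$ and is uniform otherwise. Let $\rho_y$ be its density with respect to the uniform distribution. With expectations over uniform $z$,
$$
\mathbb E\rho_y^2=\big(1+\lambda^2(a-1)\big)^d\le\Gamma:=(J/d)^{1/4}.
$$
Put $\alpha=1/(2a)$ and $\tilde\rho_y=\rho_y\mathbf 1[\rho_y\le\Gamma/\alpha]$. Then $\mathbb E(\rho_y-\tilde\rho_y)\le\alpha$.

Property (c) is trivial when $\mathrm{agr}(y,y')<2d/a$, so consider the other pairs. Under $\nu_y$, the variable $\mathrm{agr}(z,y')-d/a$ has mean $\lambda(\mathrm{agr}(y,y')-d/a)\ge2\theta$ and variance at most $d/4$. By Chebyshev's inequality, $f(z,y')=1$ with $\nu_y$-probability at least $1-\alpha$. Hence $\mathbb E[\tilde\rho_y(z)f(z,y')]\ge1-2\alpha$.

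By Hoeffding's inequality, each of the inequalities
$$
\frac1J\sum_j\tilde\rho_y(z_j)f_j(y')\ge1-3\alpha,\qquad\frac1J\sum_j\tilde\rho_y(z_j)\le1+\alpha
$$
fails with probability at most $\exp(-2J\alpha^4/\Gamma^2)=\exp(-2\alpha^4d\sqrt{J/d})$. There are at most $2a^{2d}$ of them. For large $C_a$, some choice of the $z_j$ satisfies them all. Taking $p_j\propto\tilde\rho_y(z_j)$ then gives
$$
\sum_jp_jf_j(y')\ge\frac{1-3\alpha}{1+\alpha}\ge1-\frac2a.\qquad\square
$$

**Parameters.** Put $\xi=\delta/8$ and $a=\lceil64/\xi\rceil$. Choose $\sigma\in(0,\frac12)$ whose binary entropy is at most $\xi$ bits. Define
$$
d=\Big\lceil\frac{1+\xi}{2t}\Big\rceil,\quad\gamma=2\eta d,\quad\ell=\Big\lfloor\frac{(1-\xi)n}d\Big\rfloor,\quad L=\Big\lceil\log_2\frac{2a}\varepsilon\Big\rceil,\quad J=\Big\lfloor\frac{\xi n}{8L}\Big\rfloor,
$$
and $Q=8(2^L-1)$. Take $c_\delta$ small and $C_\delta\ge3$ large. Then $d\le(1+2\xi)/(2t)\le1/t$, and
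$$
(1+\xi)\varepsilon\le\gamma\le(1+2\xi)\varepsilon\le\tfrac18,\qquad\ell\ge(1-4\xi)\,2nt,\qquad\frac5Q\le\frac\gamma a.\tag{11}
$$
Since $L=O_\delta(\log(1/\varepsilon))$, we have $J/d=\Omega_\delta(B)$. We may therefore also assume $d\ge C_a$ and $J/d\ge\max\{C_a,\sqrt B\}$. Lemma 8 then applies, with
$$
\lambda\ge\min\big\{1,\sqrt{t\log B/(8a)}\big\}.\tag{12}
$$

**The hard utility functions.** Partition $N$ into:

- blocks $K_1,\dots,K_d$ of size $\ell$, whose union is $K$;
- copies $W_1,\dots,W_J$ of the weighted set in Lemma 7;
- leftover points.

Let $b_j(S)$ be the weight of $S\cap W_j$ divided by $Q$.

A *secret* is a sequence $s=(s_1,\dots,s_d)$ with $s_i=(y_i,k_i)$, where $y_i\in[a]$ and $k_i\subseteq K_i$. Let $\mathrm{dist}_i(S)$ be the Hamming distance from $S\cap K_i$ to the nearer of $k_i$ and $K_i\setminus k_i$. Put
$$
\mathrm{match}_i(S)=\Big[1-\frac{\mathrm{dist}_i(S)}{\sigma\ell}\Big]_+
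$$
and
$$
V_s(S)=\frac{|S\cap K|}{2|K|}+\max_{y'\in[a]^d}\Big\{\min_j\Big(\frac{b_j(S)}2-\gamma f_j(y')\Big)+2\eta\sum_{i=1}^d\mathbf 1[y_i'=y_i]\,\mathrm{match}_i(S)\Big\}.\tag{13}
$$

For a set function $V$, let $\langle V\rangle$ be $V$ clipped to $[0,1]$, with its values at $\emptyset$ and $N$ reset to $0$ and $1$. This operation preserves monotonicity and does not increase uniform distances. Our utility functions are $v_s=\langle V_s\rangle$.

Adding a point outside $K$ cannot decrease $V_s$. Adding a point of $K$ raises the first term by $1/(2d\ell)$ and changes the rest by at most $2\eta/(\sigma\ell)=\gamma/(\sigma d\ell)$. So $v_s$ is monotone if $\gamma\le\sigma/2$, which holds when $\varepsilon\le c_\delta$. The same is true if one summand of (13) is deleted.

**Step 1: the Least core value is small.** Let $p$ be the vector that Lemma 8(c) gives for $y=(y_1,\dots,y_d)$. Consider the nonnegative allocation defined by
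$$
x^\circ(S)=\frac{|S\cap K|}{2|K|}+\frac12\sum_jp_jb_j(S).
$$
In (13), bound the minimum by the $p$-average, and bound the last term by $\gamma\,\mathrm{agr}(y,y')/d$. Property (c) gives $V_s(S)-x^\circ(S)\le2\gamma/a$. Since $x^\circ\ge0$ and $x^\circ(N)=1$, this also holds for $v_s$. Thus
$$
e^\star(v_s)\le2\gamma/a.\tag{14}
$$

**Step 2: nearly optimal allocations correlate with the secret.** We claim that every $x\in\mathrm{LC}_\varepsilon(v_s)$ satisfies
$$
\sum_jf_j(y)\,x(W_j)\ge\xi/4.\tag{15}
$$

Let $\bar b_j$ be $\frac12+2\gamma f_j(y)$, rounded up to a multiple of $1/Q$. It lies in $[\frac12,\frac34]$, because $\gamma\le\frac18$ and $4$ divides $Q$. Draw a random subset $S$ as follows.

- In each $K_i$, take $k_i$ or its complement with equal probability.
- In each $W_j$, apply Lemma 7 with $b=\bar b_j$.
- Include each leftover point with probability $\frac12$.

Then $S\ne\emptyset,N$, and every match equals $1$. Taking $y'=y$ in (13) gives $V_s(S)\ge\frac{|S\cap K|}{2|K|}+\frac14+\gamma$. This lower bound lies in $[0,1]$, so it also holds for $v_s(S)$. Hence $\mathbb Ev_s(S)\ge\frac12+\gamma$. On the other hand, by (1),
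$$
\mathbb Ex(S)=\frac12+\sum_j\Big(\bar b_j-\frac12\Big)x(W_j)\le\frac12+2\gamma\sum_jf_j(y)\,x(W_j)+\frac5Q .
$$
By (14), $\mathbb E[v_s(S)-x(S)]\le\varepsilon+2\gamma/a$. Combining these inequalities with (11) and dividing by $\gamma$ gives
$$
2\sum_jf_j(y)\,x(W_j)\ge1-\frac1{1+\xi}-\frac3a\ge\frac\xi2 .
$$
This proves (15).

**Step 3: every rule is sensitive to one block.** Fix an $\varepsilon$-rule $\psi$ and draw $s$ uniformly. Write $\Psi=\psi(v_s)$ and $P_j=\Psi(W_j)$. By Lemma 8(b) and (1), $\sum_j\mathbb EP_j\,\mathbb Ef_j\le5/a\le\xi/8$. So (15) gives
$$
\sum_j\mathrm{Cov}\big(P_j,f_j(y)\big)\ge\xi/8 .
$$

Let $\mathbb E_i$ average over $s_i$ alone. The martingale differences of a function $F(s)$ are $D_iF=\mathbb E[F-\mathbb E_iF\mid s_1,\dots,s_i]$. By Lemma 8(a), $|D_if_j|\le2a/(\lambda d)$. Orthogonality of martingale differences and Jensen's inequality give
$$
\frac\xi8\le\sum_{i,j}\mathbb E[D_iP_j\,D_if_j]\le\frac{2a}{\lambda d}\sum_{i=1}^d\mathbb E\|\Psi-\mathbb E_i\Psi\|_1 .
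$$
We can therefore fix an index $i$ with
$$
\mathbb E\|\Psi-\mathbb E_i\Psi\|_1\ge\frac{\lambda\xi}{16a}.\tag{16}
$$

**Step 4: the predictor hides that block.** Let $V^-$ be (13) with the $i$th summand deleted. It does not depend on $s_i$, and $V^-\le V_s\le V^-+2\eta$. Put
$$
v^-=\langle V^-\rangle,\qquad\hat v=\langle V^-+\eta\rangle .
$$
Both $(v_s,\hat v)$ and $(v^-,\hat v)$ are admissible. All three functions are monotone when $\varepsilon\le c_\delta$.

We have $v_s(S)=v^-(S)$ unless $\mathrm{match}_i(S)>0$. For fixed $S$ and uniform $k_i$, the entropy bound for Hamming balls and (11) give
$$
\Pr[\mathrm{match}_i(S)>0]\le2\cdot2^{-(1-\xi)\ell}\le2\cdot4^{-(1-\delta)nt}.
$$

Consider an estimator with budget $m$ and worst-case expected error $R$ for $\psi$. Replacing any output of $\ell_1$ norm above $10$ by $0$ only lowers its error, by (1). So assume that all outputs have norm at most $10$.

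Run it on $(v^-,\hat v)$ and on $(v_s,\hat v)$ with the same random seed, and let $Y$ be the output of the first run. Neither $Y$ nor the queries of that run depend on $s_i$. The two runs coincide unless one of those queries has a positive $i$th match. This has probability at most $2m\,4^{-(1-\delta)nt}$. Since $\|Y-\Psi\|_1\le15$,
$$
\mathbb E\|Y-\Psi\|_1\le R+30\,m\,4^{-(1-\delta)nt}.
$$
Finally, $\mathbb E_iY=Y$, so the triangle and Jensen inequalities give $\mathbb E\|\Psi-\mathbb E_i\Psi\|_1\le2\,\mathbb E\|Y-\Psi\|_1$. By (16),
$$
R\ge\frac{\lambda\xi}{32a}-30\,m\,4^{-(1-\delta)nt}.
$$
Together with (12), this proves the theorem. $\blacksquare$

## E Proofs of Theorem 1 and the Corollaries

**Theorem 1.** The hypothesis gives $n/\varepsilon\le e^{\sqrt{nt}}$ and $B\ge\sqrt{nt}\ge\log n$. For large $n$, Theorem 4 therefore applies, and $\log B\ge\frac14\log(1+nt)$.

If $m\le4^{(1-\delta)nt}$, the subtracted term in Theorem 4 is at most $30\cdot4^{-\delta nt}$. This is $o(\omega)$, since $\omega\ge n^{-1/2}\ge e^{-\sqrt{nt}}$. The lower bound follows after decreasing $c_\delta$, and Theorem 2 gives the matching upper bound.

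If $m\ge4^{(1+\delta)nt}$, Theorem 3 gives
$$
\mathcal R_m\le32(2+nt)\,e^{\sqrt{nt}}\,2^{-\delta nt},
$$
which is at most $2^{-\delta nt/2}$ for large $n$. $\blacksquare$

**Corollary 5.** The two sufficiency claims follow from Theorems 2 and 3. For necessity, note that $\mathcal R_m$ is nondecreasing in $\eta$. We apply Theorem 4 with $\delta=\frac12$ and a polynomial budget.

If $\eta\ne o(1/\log n)$, then along a subsequence we can decrease $t$ to $c/\log n$ for some fixed $c>0$. The resulting lower bound is $\Omega(1)$.

If $\eta\ne O(\log n/n)$, then $nt/\log n\to\infty$ along a subsequence. This remains true after replacing $t$ by $\min\{t,c_{1/2}\}$. The subtracted term then decays faster than any power of $n$, and the lower bound is $\Omega(n^{-1/2})$. $\blacksquare$

**Corollary 6.** An exact LC rule is an $\varepsilon$-rule for every $\varepsilon>0$. Apply the monotone case of Theorem 4 with $\delta=\frac12$, $t=c_{1/2}$ and $\varepsilon=\exp(-nt/C_{1/2})$. Then $B=C_{1/2}\ge3$, and $\eta=t\varepsilon$ is exponentially small in $n$. The error is at least a positive constant minus $30\,m\,2^{-nt}$. The claim follows for small enough $c$. $\blacksquare$
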